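# Absorption time representation for the joint distribution of the roots of a Wishart matrix

Claude

*Autonomous unpublished manuscript*

**Abstract.** We read Muirhead's differential operators, which underlie the holonomic gradient method for the largest root of a Wishart matrix, as generators of diffusions. Let $m$ particles start from the roots of $\Sigma^{-1}/2$, move according to the sum of the scale-homogeneous parts of these operators, and be removed at the origin. We prove that the reciprocals of the $m$ absorption times are jointly distributed as the roots of a Wishart matrix with covariance matrix $\Sigma$. This holds for every positive definite $\Sigma$, all degrees of freedom $n>m-1$ and every Dyson index $\beta>0$. Under the same assumptions we show that the roots are associated and satisfy two inequalities of van den Berg–Kesten type. In the real case we also recover the characteristic vectors. For $\beta\ge1$ and distinct population roots, the distribution function of the largest root is the probability that an $\mathrm{SLE}_{8/\beta}$ with force points and a drift never swallows the origin.

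## 1 Introduction

The joint density of the roots $\ell_1>\dots>\ell_m$ of a Wishart matrix with a general covariance matrix $\Sigma$ goes back to James [14]. It contains a hypergeometric function of two matrix arguments, and qualitative properties of the roots are hard to read from it. For example, Dykstra and Hewett [9] proved that the roots are associated when $\Sigma$ is a multiple of the identity. Richards [18] studied total positivity in the non-null case and obtained positive results for complex matrices. We know of no proof of association for real matrices with a general $\Sigma$.

Hashiguchi, Numata, Takayama and Takemura [13] evaluated $\Pr[\ell_1<x]$ by means of $m$ second order operators $g_1,\dots,g_m$ due to Muirhead [16]. Their Lemma 1 states that
$$[g_i,g_j]=-\frac12\frac{y_i+y_j}{(y_i-y_j)^2}(g_i-g_j).$$
This has the form of the relation of Dubédat [8] for the generators of commuting Schramm–Loewner evolutions (SLE). Moreover, when the operators are conjugated so as to act on $\Pr[\ell_1<x]$ itself, their constant terms disappear. The distribution function is thus a bounded harmonic function for each of $m$ diffusions. It is natural to ask of which event it is the probability, and whether the roots themselves can be seen in these diffusions.

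We answer both questions, assuming throughout that $\Sigma$ is positive definite and $n>m-1$. The main result is that the roots are jointly distributed as the reciprocals of the successive absorption times of a system of $m$ particles, for every $\beta>0$. The system is monotone in its driving noise, and association follows. The individual operators give bounds in the opposite direction, such as $\Pr[\ell_k>x]\le\Pr[\ell_1>x]^k$.

For $m=1$ our main result is the classical inverse gamma law for the time at which a squared Bessel process hits zero (see Göing-Jaeschke and Yor [12]). The closest earlier work for $m>1$ is by Donati-Martin, Doumerc, Matsumoto and Yor [6]. For a range of dimensions of the Wishart process of Bru [3], they gave a ${}_1F_1$ formula for the first time at which the matrix becomes singular. Demni [5] treated first hitting times of radial Dunkl processes. As far as we know, the joint law of the successive times has not been considered.

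Rider and Valkó [19] obtained the inverse Wishart law from a different functional, the time integral of a matrix geometric Brownian motion. Liu [15] related multiple SLE to the $\beta$-Jacobi ensemble.

The paper is arranged as follows. Section 2 collects facts on the $\beta$-Wishart distribution and on Dunkl operators. Section 3 illustrates the argument in dimensions one and two, and Section 4 proves the representation in general. Section 5 treats the diffusion generated by one operator, which is an SLE for $\beta\ge1$ and distinct population roots. Inequalities are derived in Section 6, and Section 7 lists open problems.

## 2 Preliminaries

Fix $\theta=\beta/2>0$ and a real number $n>m-1$, and put
$$a=\theta n,\qquad c=1-\theta(n-m+1).$$
Then
$$c<1,\qquad a+c=1+\theta(m-1).\tag{1}$$
Note that $c$ is unchanged when $m$ and $n$ both decrease by one.

Let $\gamma_{kj}$, $0\le j<k\le m$, be independent gamma variables of unit scale. The shape is $\theta(n-k+1)$ for $j=0$ and $\theta$ for $j\ge1$. Given $y\in(0,\infty)^m$, define $\ell^{(k)}$ recursively as the decreasingly ordered roots of the $k\times k$ matrix
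$$\operatorname{diag}(0,\ell^{(k-1)})+y_k^{-1}v_kv_k^{\top},\qquad v_k=(\sqrt{\gamma_{k0}},\dots,\sqrt{\gamma_{k,k-1}})^{\top}.\tag{2}$$
The law $\mathcal W(n;y)$ of $\ell=\ell^{(m)}$ is the $\beta$-Wishart distribution.

**Theorem 1** (Dubbs, Edelman, Koev and Venkataramana [7], Forrester [11])**.** *For a bounded symmetric function $f$,*
$$\mathrm E_yf(\ell)=C(y_1\cdots y_m)^a\int_{(0,\infty)^m}f(\lambda)\,{}_0F_0(-y,\lambda)\,w(\lambda)\,d\lambda,\qquad w(\lambda)=\prod_i\lambda_i^{-c}\prod_{i<j}|\lambda_i-\lambda_j|^{2\theta}.\tag{3}$$
*Here ${}_0F_0$ has Jack parameter $1/\theta$, and $C$ does not depend on $y$.*

The case of real $n$ follows from that of integer $n$. Indeed $\prod\ell_k=\prod(\gamma_{k0}/y_k)$, so a change of $n$ tilts both sides by the same power of this product. For $\theta=1/2$, (3) is the law of the roots of a real Wishart matrix $W_m(n,\Sigma)$, where $y_1,\dots,y_m$ are the roots of $\Sigma^{-1}/2$.

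Let $\mu(n;y)$ denote the law of $s=(1/\ell_1,\dots,1/\ell_m)$.

**Lemma 1.** *The law $\mu(n;y)$ extends to a symmetric, weakly continuous function of $y\in[0,\infty)^m$, which is stochastically increasing in each $y_i$. Moreover $\mu(n;0,y')$ is the law of $(0,s')$, where $s'\sim\mu(n-1;y')$.*

*Proof.* Symmetry follows from (3). Monotonicity in $y_m$ is clear from (2), and then holds in each $y_i$ by symmetry.

Write $s_j=1/\ell_j^{(k-1)}$. The reciprocals of the roots of (2) are the zeros of
$$P(z)=(\gamma_{k0}z-y_k)\prod_{j=1}^{k-1}(s_j-z)+z\sum_{j=1}^{k-1}\gamma_{kj}s_j\prod_{l\ne j}(s_l-z).$$
The leading coefficient is $\pm\gamma_{k0}$, so the zeros are continuous in $y_k\ge0$ and $s_j\ge0$. If $y_1=0$, then $s_1=0$ at every step, and $-P(z)/z$ is the polynomial of step $k-1$ for the parameters $(n-1;y')$. ∎

For $x>0$ let $H_k(n;y)=\Pr[\ell_k>x]$ be the probability that at least $k$ roots exceed $x$. Let $L_k(n;y)=1-H_{m+1-k}(n;y)$ be the probability that at least $k$ roots do not exceed $x$. Both equal $1$ for $k=0$ and $0$ for $k>m$.

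The nonzero entries of $s$ have no atoms, so these functions are continuous on $[0,\infty)^m$. In each variable $H_k$ decreases and $L_k$ increases. For $k\ge1$, Lemma 1, scaling and (2) give
$$H_k(n;0,y')=H_{k-1}(n-1;y'),\qquad \lim_{R\to\infty}H_k(n;R,\dots,R)=0,\tag{4}$$
$$L_k(n;0,y')=L_k(n-1;y'),\qquad \lim_{R\to\infty}L_k(n;y',R)=L_{k-1}(n;y').\tag{5}$$

For $x\ge0$ we consider the operators
$$g_i^x=y_i\partial_i^2+(c+xy_i)\partial_i+\theta\sum_{j\ne i}\frac{y_j}{y_i-y_j}(\partial_i-\partial_j),\qquad i=1,\dots,m.\tag{6}$$
For $\theta=1/2$ and $x>0$ these are, up to a constant factor, the operators of [13] with upper parameter zero, written in the variables $-xy$. Their scale-homogeneous parts are the $g_i^0$.

Finally let
$$T_i=\partial_i+\theta\sum_{j\ne i}\frac{1-\sigma_{ij}}{y_i-y_j}$$
be the Dunkl operators, where $\sigma_{ij}$ exchanges $y_i$ and $y_j$. We use the following facts on the Dunkl kernel $\mathcal E$ (Rösler [20], Baker and Forrester [1]).

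- It is entire and symmetric in its two arguments. The function $\mathcal E(-y,\lambda)$ is multiplied by $-\lambda_i$ when $T_i$ acts on $y$, and by $-y_i$ when $T_i$ acts on $\lambda$.
- Its average over the permutations of $\lambda$ is ${}_0F_0$. Hence $\mathcal E$ may replace ${}_0F_0$ in (3).
- $\mathcal E(\cdot,\lambda)$ is the moment generating function of a probability measure on the convex hull of the permutations of $\lambda$.

By the last fact, $\mathcal E(-y,\lambda)$ and its derivatives in $y$ or in $\lambda$ decay exponentially in $\lambda\in(0,\infty)^m$, locally uniformly in $y\in(0,\infty)^m$. In particular (3) is smooth on $(0,\infty)^m$, including the diagonals.

## 3 Absorption times for dimensions one and two

This section is only illustrative. For $m=1$ we have $c=1-a$ and $\ell_1=\gamma_{10}/y$. The density $\rho=y^as^{-a-1}e^{-y/s}/\Gamma(a)$ of $s=1/\ell_1$ satisfies
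$$g_1^0\rho=\Big(\frac y{s^2}-\frac{a+1}s\Big)\rho=\partial_s\rho .$$
Hence, for a test function $\varphi$, the function $u(t,y)=\mathrm E_y\varphi(t+s)$ is annihilated by $\partial_t+g_1^0$, and $u(t,0)=\varphi(t)$. We stop the diffusion generated by $g_1^0$ at the time $\tau$ when it hits zero. This gives $\mathrm E\varphi(\tau)=\mathrm E_y\varphi(1/\ell_1)$, which is the classical result.

For $m=2$, $\theta=1/2$ and $n>3$, the moments of the inverse Wishart distribution give
$$u(t,y)=\mathrm E_y\big[(t+s_1)(t+s_2)\big]=t^2-\frac{t(y_1+y_2)}{c}+\frac{y_1y_2}{c(c-\theta)} .$$
The operator $g_1^0+g_2^0$ maps $y_1+y_2$ to $2c$ and $y_1y_2$ to $(c-\theta)(y_1+y_2)$. Therefore $(\partial_t+g_1^0+g_2^0)u=0$. On $y_1=0$ we have $u=t\,(t-y_2/c)$, and $-y_2/c$ is the mean absorption time of a single particle with the same $c$. This suggests that an absorbed particle should be removed and the others should continue with $c$ unchanged.

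## 4 Absorption times for a general dimension

Let $B_1,\dots,B_m$ be independent Brownian motions and let $0<y_1\le\dots\le y_m$. We start ordered particles $y_1(t)\le\dots\le y_m(t)$ at $y$. Particle $i$ stays at zero from the time $\tau_i$ when it first gets there. With $A=A(t)=\{i:t<\tau_i\}$, the remaining particles obey
$$dy_i=\sqrt{2y_i}\,dB_i+\Big(c+\theta\sum_{j\in A\setminus\{i\}}\frac{y_i+y_j}{y_i-y_j}\Big)dt,\qquad i\in A.\tag{7}$$
The generator is $\sum_{i\in A}g_i^0$. Appendix A shows that (7) has a unique strong solution with continuous paths, and that ties among the remaining particles occupy a null set of times.

The following identity is the basis of this section and the next two.

**Lemma 2.** *Let $x\ge0$. Let $f$ be a symmetric $C^1$ function on $(0,\infty)^m$ such that $f$ and $\lambda_i(\lambda_i-x)\partial_if$ are bounded. Then*
$$g_i^x\,\mathrm E_yf(\ell)=C(y_1\cdots y_m)^a\int\lambda_i(\lambda_i-x)\,\partial_if(\lambda)\,\mathcal E(-y,\lambda)\,w(\lambda)\,d\lambda.\tag{8}$$
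*Furthermore, for $x>0$ we have $g_i^xH_k=g_i^xL_k=0$ for all $i$ and $k$.*

*Proof.* The function $F(y)=\int f(\lambda)\mathcal E(-y,\lambda)w(\lambda)d\lambda$ is symmetric. Hence
$$T_iF=\partial_iF,\qquad T_i^2F=\partial_i^2F+\theta\sum_{j\ne i}\frac{\partial_iF-\partial_jF}{y_i-y_j}.$$
Conjugating (6) by $(y_1\cdots y_m)^a$ adds the terms $2a\partial_i+ax+a\{a-1+c-\theta(m-1)\}/y_i$. The last of these vanishes by (1). The left side of (8) is therefore $C(y_1\cdots y_m)^a$ times
$$\Big[y_iT_i^2+(c+2a+xy_i)T_i-\theta\sum_{j\ne i}(T_i-T_j)+ax\Big]F .$$
Under the integral sign this operator multiplies the integrand by
$$y_i\lambda_i(\lambda_i-x)-(c+2a)\lambda_i+\theta\sum_{j\ne i}(\lambda_i-\lambda_j)+ax.\tag{9}$$

In the first term we write $y_i\mathcal E=-T_i\mathcal E$, with $T_i$ now acting on $\lambda$. Integration by parts and the exchange of $\lambda_i$ and $\lambda_j$ show that $T_i$ is skew-symmetric for the weight $\prod_{j<l}|\lambda_j-\lambda_l|^{2\theta}$. There is no boundary term, since $\lambda_i^{1-c}\to0$ at zero. The integrals converge, since $\lambda_iw/|\lambda_i-\lambda_j|$ is locally integrable on $[0,\infty)^m$.

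Now $T_i$ maps $\lambda_i(\lambda_i-x)f\prod_j\lambda_j^{-c}$ to $\prod_j\lambda_j^{-c}$ times
$$\lambda_i(\lambda_i-x)\partial_if+\Big\{2\lambda_i-x-c(\lambda_i-x)+\theta\sum_{j\ne i}(\lambda_i+\lambda_j-x)\Big\}f .$$
The expression in braces and the last three terms of (9) add up to
$$(2\lambda_i-x)\{1+\theta(m-1)-a-c\}=0 .$$
This proves (8).

For the last assertion, take a smooth $\chi$ with values in $[0,1]$, equal to $0$ on $(-\infty,0]$ and to $1$ on $[1,\infty)$. Put $\chi_j=\chi((\lambda_j-x)/\varepsilon)$ and
$$f_\varepsilon=\sum_{|I|\ge k}\ \prod_{j\in I}\chi_j\prod_{j\notin I}(1-\chi_j).$$
As $\varepsilon\to0$, $\mathrm E_yf_\varepsilon(\ell)$ tends to $H_k$ together with its derivatives. The function $\lambda_i(\lambda_i-x)\partial_if_\varepsilon$ is uniformly bounded and tends to zero pointwise. Hence $g_i^xH_k=0$, and the same follows for $L_k$. ∎

We now prove the main theorem.

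**Theorem 2.** *Let $\theta>0$, $n>m-1$ and $0<y_1\le\dots\le y_m$. The absorption times of (7) satisfy $\tau_1<\dots<\tau_m<\infty$ almost surely, and*
$$(1/\tau_1,\dots,1/\tau_m)\sim\mathcal W(n;y).$$

*Proof.* We use induction on $m$, the case $m=0$ being empty. Let $\varphi$ be a smooth symmetric function on $\mathbb R^m$ with compact support, and put
$$u(t,y)=\int\varphi(t+s_1,\dots,t+s_m)\,\mu(n;y)(ds).$$
By Lemma 1, $u$ is bounded and continuous on $[0,\infty)\times[0,\infty)^m$. It is smooth where all $y_i>0$.

Apply (8) with $x=0$ to $f(\lambda)=\varphi(t+1/\lambda_1,\dots,t+1/\lambda_m)$ and sum over $i$. Since $\sum_i\lambda_i^2\partial_if=-\partial_tf$ is symmetric, we obtain
$$\Big(\partial_t+\sum_ig_i^0\Big)u=0 .$$
By Itô's formula $u(t\wedge\tau_1,y(t\wedge\tau_1))$ is a bounded martingale. As $u(t,\cdot)=0$ for large $t$,
$$u(0,y)=\mathrm E\big[u(\tau_1,y(\tau_1));\ \tau_1<\infty\big].\tag{10}$$

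Letting $\varphi$ increase to $1$ shows that $\tau_1<\infty$ almost surely. Then (10) says that $\mu(n;y)$ is the law of $(\tau_1+s_1',\dots,\tau_1+s_m')$, where $s'$ has conditional law $\mu(n;y(\tau_1))$ given the past at $\tau_1$.

By Lemma 1, $s'$ has as many zero entries as $y(\tau_1)$. Under $\mu(n;y)$ there are no ties, so only the first particle is absorbed at $\tau_1$. Thus $s_1'=0$, and $(s_2',\dots,s_m')$ has conditional law $\mu(n-1;y_2(\tau_1),\dots,y_m(\tau_1))$.

After $\tau_1$ the remaining particles follow (7) for the parameters $(m-1,n-1)$. By the strong Markov property and the induction hypothesis, $(\tau_2-\tau_1,\dots,\tau_m-\tau_1)$ has this same conditional law. ∎

In the real case the argument gives the whole matrix. Let $B$ be an $m\times m$ matrix of independent Brownian motions. Let $\Pi_t$ be the orthogonal projection onto the range of $X_t$, where
$$dX=X^{1/2}\,dB\,\Pi+\Pi\,dB^{\top}X^{1/2}+(m+1-n)\,\Pi\,dt,\qquad X_0=\Sigma^{-1}.\tag{11}$$
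This is the equation of Bru [3] with the possibly negative dimension $m+1-n$. Whenever the rank drops, we restart it on the new range.

While $X$ is positive definite on the current range, the coefficients are locally Lipschitz. The trace is a nonnegative process with constant drift, so it is bounded on bounded time intervals. Hence $X$ has a limit at each finite exit time, and the process is well defined.

**Theorem 3.** *Let $W\sim W_m(n,\Sigma)$ be a real Wishart matrix with $n>m-1$ and $\Sigma$ positive definite. Then $\int_0^\infty\Pi_t\,dt$ has the law of $W^{-1}$.*

The ranges are nested. So the direction lost at the $k$-th drop of the rank is the characteristic vector belonging to $\ell_k$.

*Proof.* Let $W_0\sim W_m(n,I_m)$ and $S_X=X^{1/2}W_0^{-1}X^{1/2}$. For a smooth $\varphi$ with compact support, $u(t,X)=\mathrm E\varphi(tI_m+S_X)$ is bounded and continuous for positive semidefinite $X$. For positive definite $X$ the density of $S_X$ is proportional to
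$$\rho=|X|^{n/2}|S|^{-(n+m+1)/2}\exp(-\tfrac12\operatorname{tr}XS^{-1}).$$

At full rank the generator of (11) is $\mathcal A=2\operatorname{tr}(X\nabla^2)+(m+1-n)\operatorname{tr}\nabla$, where $\nabla_{ij}=\frac12(1+\delta_{ij})\partial/\partial X_{ij}$. It satisfies $\mathcal A\log|X|=-n\operatorname{tr}X^{-1}$. Therefore
$$\begin{aligned}\frac{\mathcal A\rho}{\rho}&=-\frac{n^2}2\operatorname{tr}X^{-1}-\frac{m+1-n}2\operatorname{tr}S^{-1}+\frac12\operatorname{tr}X(nX^{-1}-S^{-1})^2\\&=\frac12\operatorname{tr}XS^{-2}-\frac{n+m+1}2\operatorname{tr}S^{-1}=\frac1\rho\sum_i\frac{\partial\rho}{\partial S_{ii}} .\end{aligned}$$
The density vanishes to infinite order at singular $S$, so integration by parts gives $(\partial_t+\mathcal A)u=0$.

As in (10), the first time $\tau$ at which $X$ is singular is finite, and $W^{-1}$ has the law of $\tau I_m+S_{X_\tau}$, with $W_0$ independent of $X$. If $X_\tau$ has rank $m-j$, the compression of $W_0^{-1}$ to its range is the inverse of a $W_{m-j}(n-j,I)$ matrix (Muirhead [17], Theorem 3.2.11). By induction on $m$, the matrices $S_{X_\tau}$ and $\int_\tau^\infty\Pi_t\,dt$ have the same conditional law. ∎

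## 5 The diffusion generated by a single operator

In this section $\theta\ge1/2$, $x>0$ and $0<y_1<\dots<y_m$. The operator $g_1^x$ alone generates
$$dy_1=\sqrt{2y_1}\,dB+\Big(c+xy_1-\theta\sum_{j>1}\frac{y_j}{y_j-y_1}\Big)dt,\qquad dy_j=\frac{\theta y_j}{y_j-y_1}\,dt\quad(j>1).\tag{12}$$
We stop it at the time $\tau$ when $y_1$ hits zero.

Put $Z=y_1-\theta t$, $V_0=-\theta t$ and $V_j=y_j-\theta t$ for $j>1$. In the clock $r=\frac\theta2\int y_1\,dt$, (12) becomes
$$dV_j=\frac{2\,dr}{V_j-Z},\qquad dZ=\sqrt\kappa\,d\tilde B+\Big(\frac{\rho_0}{Z-V_0}+\sum_{j>1}\frac2{Z-V_j}+\frac{\kappa x}2\Big)dr,\tag{13}$$
where $\tilde B$ is a Brownian motion and
$$\kappa=\frac4\theta=\frac8\beta,\qquad\rho_0=\frac\kappa2-2n-2 .$$
Thus $Z$ drives a chordal $\mathrm{SLE}_\kappa(\rho_0;2,\dots,2)$ from $y_1$, with force points $0;y_2,\dots,y_m$ and the extra drift $\kappa x/2$. The origin is swallowed when $Z$ meets $V_0$, that is, when $y_1$ hits zero. For real Wishart matrices $\kappa=8$ and $\rho_0=2-2n$.

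The process does not explode, because $\sum y_j$ has drift $c+xy_1$ and diffusion coefficient $\sqrt{2y_1}$. Nor does $y_1$ meet $y_2$ before $\tau$. Indeed, while $y_1\ge\varepsilon$, the first and last drift terms in (13) are bounded and can be removed by Girsanov's theorem. After that, $(V_2-Z)/\sqrt\kappa$ dominates a Bessel process of dimension $1+8/\kappa\ge2$. The coordinates $y_2,\dots,y_m$ increase and remain distinct.

We need an auxiliary function, which we define for every $\theta>0$. For $R>0$ let $\psi$ on $[0,R]$ be given by
$$\psi(0)=0,\qquad\psi'(v)=v^{-c}e^{-xv}\int_v^Rz^{c-1}e^{xz}\,dz .$$
It is finite because $c<1$. On $(0,R)$ it satisfies $\psi'>0$ and $v\psi''+(c+xv)\psi'=-1$. Hence
$$g_1^x\psi(y_1)\le-1\qquad\text{if }0<y_1<\min(R,y_2,\dots,y_m).\tag{14}$$

**Theorem 4.** *Let $\theta\ge1/2$, $n>m-1$, $x>0$ and $0<y_1<\dots<y_m$. Then $\Pr[\ell_1<x]$ is the probability that the evolution (13) never swallows the origin.*

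*More generally, after each absorption restart (12) for the remaining particles, with the same $c$. The total number of absorbed particles is distributed as the number of roots exceeding $x$.*

*Proof.* By Lemma 2, each $H_k(n;y(t\wedge\tau))$ is a bounded martingale. By (14), $y_1$ leaves $(0,R)$ in finite expected time for every $R$. So $y_1$ is unbounded on $\{\tau=\infty\}$. On this event, (4) and monotonicity show that the martingales with $k\ge1$ tend to zero. Therefore
$$H_k(n;y)=\mathrm E\big[H_{k-1}(n-1;y_2(\tau),\dots,y_m(\tau));\ \tau<\infty\big],\qquad k\ge1 .$$
The second assertion follows by induction, and $k=1$ gives $\Pr[\ell_1<x]=\Pr[\tau=\infty]$.

Finally $H_1(n;y)\ge\Pr[\gamma_{10}>xy_1]$ by (2). Hence $y_1(t)\to\infty$ on $\{\tau=\infty\}$. The clock $r$ then also tends to infinity, so the origin is never swallowed. ∎

## 6 Some inequalities for the roots

### 6.1 Association

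A random vector $\ell$ is called associated if $\operatorname{Cov}(f_1(\ell),f_2(\ell))\ge0$ for all bounded measurable $f_1,f_2$ which are increasing in each coordinate. Independent variables are associated (Esary, Proschan and Walkup [10]). The passage from this fact to Brownian functionals is in the spirit of Barbato [2].

**Theorem 5.** *For $\theta>0$, $n>m-1$ and $y\in(0,\infty)^m$, the distribution $\mathcal W(n;y)$ is associated.*

*The ordered roots of $W_1W_2^{-1}$ are also associated, where $W_i\sim W_m(n_i,\Sigma_i)$ are independent real Wishart matrices with $n_i>m-1$ and $\Sigma_i$ positive definite.*

*Proof.* By Theorem 2 it suffices to treat $(\tau_1,\dots,\tau_m)$. Write $\Phi_i(B)=f_i(\tau_1,\dots,\tau_m)$ for $i=1,2$. By Lemma 3 in Appendix A, $\Phi_i(B+h)\ge\Phi_i(B)$ almost surely whenever $h(0)=0$ and $\dot h$ is a nonnegative step function with compact support.

Let $\zeta$ be the vector of increments of $B$ on the grid of mesh $2^{-N}$ in $[0,N]$. Then $B$ is the sum of a piecewise linear path determined by $\zeta$, constant after time $N$, and a process independent of $\zeta$. Hence $\phi_i(\zeta)=\mathrm E[\Phi_i\mid\zeta]$ satisfies $\phi_i(\zeta+v)\ge\phi_i(\zeta)$ almost everywhere, for each $v\ge0$.

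The mollifications of $\phi_i$ are thus increasing functions of independent variables, and so $\operatorname{Cov}(\phi_1,\phi_2)\ge0$. Martingale convergence as $N\to\infty$ gives $\operatorname{Cov}(\Phi_1,\Phi_2)\ge0$.

For the ratio we may assume $\Sigma_1=I_m$. Given $W_2$, the roots have law $\mathcal W(n_1;y)$, where $y$ consists of the roots of $W_2/2$. The conditional covariance is nonnegative by the first part. The two conditional means are decreasing functions of the associated vector $y$, by Lemma 1, so their covariance is nonnegative as well. ∎

In particular, the roots of a real Wishart matrix with $n>m-1$ and any positive definite $\Sigma$ satisfy
$$\Pr[\ell_1\le x_1,\dots,\ell_m\le x_m]\ge\prod_{k=1}^m\Pr[\ell_k\le x_k]$$
and $\operatorname{Cov}(\ell_j,\ell_k)\ge0$. Consequently
$$\sum_{k=1}^m\operatorname{Var}\ell_k\le\operatorname{Var}(\operatorname{tr}W)=2n\operatorname{tr}\Sigma^2 .$$

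### 6.2 Inequalities of van den Berg–Kesten type

Under (12) the waiting particles only move away from the origin, which makes their later absorption less likely. This suggests bounds like those of van den Berg and Kesten [21] for independent variables. We prove them by a maximum principle, which covers all $\theta>0$ and allows ties.

**Theorem 6.** *Let $\theta>0$, $n>m-1$, $x>0$ and $0<y_1\le\dots\le y_m$. For $j,k\ge0$ with $j+k\le m$,*
$$H_{j+k}(n;y)\le H_j(n;y)\,H_k(n-j;y_{j+1},\dots,y_m),\tag{15}$$
$$L_{j+k}(n;y)\le L_j(n;y)\,L_k(n;y_1,\dots,y_{m-j}).\tag{16}$$

The last factor of (15) omits the $j$ largest population roots, and that of (16) omits the $j$ smallest. Interlacing alone gives these bounds without the factors $H_j$ and $L_j$.

*Proof.* We use induction on $j$, for all $m$ and $n$ at once. The case $j=0$ is trivial. Let $j\ge1$, and denote the given point by $z$.

For (15) put $K=H_k(n-j;z_{j+1},\dots,z_m)$ and $u=H_{j+k}-KH_j$. For $R>z_1$ consider
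$$\Omega=\{y:\ 0\le y_1\le R,\ \ y_l\ge\max(y_1,z_l)\text{ for }l>1\}.$$
On $y_1=0$ we have $u\le0$, by (4), the induction hypothesis and the monotonicity of $H_k$. On $y_1=R$ we have $u\le H_1(n;R,\dots,R)$.

Let $V=\sum_ly_l+(2+xR)\psi(y_1)$. By (14), $g_1^xV<0$ where $0<y_1<\min(R,y_2,\dots,y_m)$. For $\varepsilon>0$ the function $\tilde u=u-\varepsilon V$ attains its maximum on $\Omega$. Suppose that $0<y_1<R$ at a maximum point.

- If $y_1=y_l$ for some $l>1$, we can lower $y_1$ and raise $y_l$ within $\Omega$. Since $u$ is symmetric, $(\partial_l-\partial_1)\tilde u=\varepsilon(2+xR)\psi'(y_1)>0$, a contradiction.
- Otherwise $\partial_1\tilde u=0$, $\partial_1^2\tilde u\le0$, and $\partial_l\tilde u\le0$ for $l>1$. These give $g_1^x\tilde u\le0$, whereas Lemma 2 gives $g_1^x\tilde u=-\varepsilon g_1^xV>0$.

The maximum is therefore on $y_1\in\{0,R\}$, and $u(z)\le\varepsilon V(z)+H_1(n;R,\dots,R)$. Let $\varepsilon\to0$ and then $R\to\infty$.

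For (16) put $K=L_k(n;z_1,\dots,z_{m-j})$ and $u=L_{j+k}-KL_j$. For $R>z_m$ we maximize $\tilde u=u+\varepsilon y_m^{2-c}$ on the compact set
$$\Omega'=\{y:\ 0\le y_m\le R,\ \ 0\le y_l\le\min(y_m,z_l)\text{ for }l<m\}.$$
Suppose that $0<y_m<R$ at a maximum point. We discard the coordinates which vanish there. By (5), $u$ is smooth and symmetric in the remaining ones and is still annihilated by $g_m^x$.

- If $y_l=y_m$ for some $l<m$, raising $y_m$ and lowering $y_l$ increases $\tilde u$, a contradiction.
- Otherwise $\partial_m\tilde u=0$, $\partial_m^2\tilde u\le0$ and $\partial_l\tilde u\ge0$, so $g_m^x\tilde u\le0$. But $g_m^x\tilde u\ge\varepsilon(2-c)(1+xy_m)y_m^{1-c}>0$.

So the maximum is at the origin, where $u=0$, or on the face $y_m=R$. Letting $\varepsilon\to0$, we see that $u(z)$ is at most the larger of $0$ and the maximum of $u$ on this face.

By (5) and Dini's theorem, as $R\to\infty$, $u(y',R)$ tends to $L_{j-1+k}(n;y')-KL_{j-1}(n;y')$ uniformly on $\prod_{l<m}[0,z_l]$. This limit is nonpositive by the induction hypothesis, monotonicity and continuity. ∎

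Iterating (15) with $j=1$ gives
$$\Pr[\ell_k>x]\le\prod_{i=1}^kH_1(n-i+1;y_i,\dots,y_m).\tag{17}$$
In the real case each factor is a tail probability of a largest root, which the method of [13] evaluates.

Each factor is also at most $\Pr[\ell_1>x]$. Indeed, the largest root of (2) increases with $\gamma_{k0}$, and all its roots increase with $\ell^{(k-1)}$. By the secular equation
$$y_k=\frac{\gamma_{k0}}\ell+\sum_{j\ge1}\frac{\gamma_{kj}}{\ell-\ell_j^{(k-1)}},$$
the other roots increase with $\gamma_{k0}$ too. Hence $\ell_1$ is stochastically increasing in $n$. It also increases when a step is added to (2). We conclude that
$$\Pr[\ell_k>x]\le\Pr[\ell_1>x]^k .$$

## 7 Discussion of open problems

We have assumed $n>m-1$. For an integer $n<m$ we expect that exactly $n$ particles are absorbed, and that Theorem 2 holds with $1/\infty=0$. Our proof uses the density (3) and does not cover this case.

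For the classical $\beta$-ensembles it was recently shown in [22] that each ordered root separately has the law of an order statistic of independent variables. This implies the bound $\Pr[\ell_k>x]\le\Pr[\ell_1>x]^k$ in the null case. Theorem 6 is consistent with the same structure for a general $\Sigma$. The question is whether the generating polynomial of the number of roots above $x$ always has only real zeros. We have not proved this.

Finally, Dykstra and Hewett [9] showed that the null density is totally positive of order two in pairs, which is stronger than association. Our argument does not decide whether this persists for real matrices with a general $\Sigma$.

## A Existence and comparison for the particle system

In the coordinates $\xi_i=\sqrt{2y_i}$, (7) reads
$$d\xi_i=dB_i+\Big[\frac{c-\frac12-\theta(|A|-1)}{\xi_i}+\theta\sum_{j\in A\setminus\{i\}}\Big(\frac1{\xi_i-\xi_j}+\frac1{\xi_i+\xi_j}\Big)\Big]dt.\tag{18}$$
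Cépa and Lépingle [4] consider Brownian particles with a Lipschitz drift and the repulsion $\theta\sum_j(\xi_i-\xi_j)^{-1}$. For every $\theta>0$ and every ordered starting point, ties included, they prove that there is a unique ordered strong solution, with $\int_0^t|\xi_i-\xi_j|^{-1}dt'<\infty$. By localization this defines the solution of (18) until the lowest remaining particle reaches $\varepsilon$. Let $T$ be the limit of these times as $\varepsilon\to0$.

The nonnegative process $\sum y_i$ has constant drift, so it is bounded on $[0,T)$ when $T<\infty$. The drift and the rate of quadratic variation of each power sum $\sum y_i^k$ are polynomials in $y$. Hence the power sums converge as $t\uparrow T<\infty$, and so does the ordered vector $y(t)$. We remove the particles which are then at zero and restart.

**Lemma 3.** *Let $h(0)=0$, and let each $\dot h_i$ be a nonnegative step function with compact support. Let $\xi$ and $\tilde\xi$ be the solutions driven by $B$ and $B+h$ from the same point. Then $\tau_k\le\tilde\tau_k$ for all $k$, almost surely.*

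*Proof.* The solution $\tilde\xi$ is defined almost surely by the Cameron–Martin theorem. Consider an interval between consecutive absorptions in either system, and suppose that $\xi\le\tilde\xi$ at its left end. Then $A\subset\tilde A$ on the interval, and the indices in $\tilde A\setminus A$ lie below those in $A$. By (7), these extra particles add a positive drift to each $\tilde\xi_i$ with $i\in A$.

For distinct $i,j\in A$ put $D_i=\xi_i-\tilde\xi_i$ and
$$p_{ij}=\frac1{(\xi_i-\xi_j)(\tilde\xi_i-\tilde\xi_j)}-\frac1{(\xi_i+\xi_j)(\tilde\xi_i+\tilde\xi_j)} .$$
Both systems are ordered in the same way, so $p_{ij}=p_{ji}\ge0$. Subtracting the two copies of (18), we find that $D_i$ is absolutely continuous and that, almost everywhere,
$$\dot D_i\le-\theta\sum_{j\in A\setminus\{i\}}p_{ij}(D_i-D_j)+b_iD_i .$$
Here $b_i$ is bounded away from the right end of the interval. Since $(D_i^+-D_j^+)(D_i-D_j)\ge0$,
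$$\frac{d}{dt}\sum_{i\in A}(D_i^+)^2\le2\max_i|b_i|\sum_{i\in A}(D_i^+)^2 .$$
Gronwall's inequality gives $\xi\le\tilde\xi$ on the interval, and by continuity at its right end. There are finitely many such intervals, so $\xi\le\tilde\xi$ at all times. ∎
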